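# How Many Pairwise Constraints Does a Crowd Need? Sharp Limits for One-Batch Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must-link and cannot-link constraints can correct crowdsourced labels, but each constraint has a cost. This work asks how many noiseless constraints, selected in one batch after the responses are seen, are needed to misclassify fewer than $\varepsilon N$ of $N$ data as $\varepsilon\to0$. The setting is the Dawid–Skene model with a fixed number $K$ of classes, parameters bounded away from zero, and $\Theta(\ln(1/\varepsilon))$ annotators who are better than random on average. For one-coin annotators and $K\ge3$ equally likely classes, the optimal number of constraints per datum takes only four values away from its transition points. As the crowd weakens, it jumps from $0$ to $\frac{(K-1)(3K-4)}{3(2K-3)}$, then to $K/2$, and finally to $K-1$. The last value is the cost of comparing every datum with class representatives, and it is necessary even though the crowd alone labels almost all data correctly. Unequal and binary classes are also solved for one-coin annotators. For general confusion matrices, the optimal number per datum is determined within a factor of two, again away from transition points.

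## 1 Introduction

Crowdsourcing produces labels cheaply, and side information can remove the errors that survive aggregation. One convenient form of side information is the instance-level constraint, which states whether two data belong to the same class. Traganitis and Giannakis [1] incorporated such constraints in a variational Bayes algorithm and derived upper bounds on its errors. They also proposed a rule for selecting a batch of constraints from the responses: pick data on which the crowd is uncertain, and compare each with $K$ randomly drawn data on which it is confident.

The present work determines how far this rule can be improved, allowing any constraint graph and any estimator. Let $\varepsilon$ be the target error rate. Let $D$ be the Kullback–Leibler divergence between the response distributions of two classes, divided by $\ln(1/\varepsilon)$. Under the assumptions of Sec. 2, for one-coin annotators and $K\ge3$ equally likely classes, the optimal number of constraints per datum is asymptotically

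$$
c^*=\begin{cases}
0, & D>1,\\[2pt]
\dfrac{(K-1)(3K-4)}{3(2K-3)}, & 1/2<D<1,\\[8pt]
K/2, & 1/3<D<1/2,\\[2pt]
K-1, & D<1/3.
\end{cases}\tag{1}
$$

The two middle values come from graphs in which each constraint checks both of its endpoints. This saving disappears once three nearby errors must be tolerated.

Our contributions, all for noiseless constraints selected in one batch, are as follows: (i) we find the exact exponent of the budget for crowds that are too weak on their own but have all divergences above one (Thm. 1); (ii) we show that for $K\ge3$ and nondegenerate confidence scores, the rule of [1] fails below the threshold for unconstrained crowdsourcing, at every budget (Thm. 2); and (iii) we reduce the linear-budget problem, away from transition points, to an extremal problem on graphs (Thm. 3), which we solve for one-coin crowds with arbitrary class priors (Thm. 4). The last two theorems are the main result.

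**Notation.** Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. We write $[K]=\{1,\dots,K\}$, and $\mathbb 1(\cdot)$ is the indicator function. Implied constants do not depend on $N$.

## 2 Problem formulation and preliminaries

Fix $K\ge2$ and class priors $\boldsymbol\pi$ with smallest entry $\pi_{\min}>0$. The labels $y_1,\dots,y_N$ are drawn independently from $\boldsymbol\pi$. Annotator $m\in[M]$ responds to a datum with probability $\mu_m$, whatever its class. If the class is $k$, the response is $l$ with probability $\gamma^{(m)}_{kl}$. Responses are independent given the labels [2]. Let $P_k$ be the distribution of the response vector of a datum of class $k$. An annotator is *one-coin* if $\gamma^{(m)}_{kk}=p_m$ and $\gamma^{(m)}_{kl}=(1-p_m)/(K-1)$ for $l\neq k$.

A *scheme with budget $N_C$* sees all responses and selects, possibly at random, at most $N_C$ pairs $(n,n')$. It then receives the answers $\mathbb 1(y_n=y_{n'})$ and estimates the labels. It *succeeds* if fewer than $\varepsilon N$ estimates are wrong. Here $\varepsilon=\varepsilon_N\to0$ and $\varepsilon\ge1/N$, so exact recovery is the case $\varepsilon=1/N$.

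A budget is *sufficient* if some scheme succeeds w.h.p. It is *insufficient* if the success probability of every scheme tends to zero, even when all model parameters are known.

Put $L=\ln(1/\varepsilon)$. The following are assumed throughout, for some constant $\rho>0$.

- **(A1)** $\mu_m\ge\rho$, $\gamma^{(m)}_{kl}\ge\rho$, and $\rho L\le M\le L/\rho$.
- **(A2)** The crowd is better than random on average: $\frac1M\sum_m\mu_m(\gamma^{(m)}_{kk}-\gamma^{(m)}_{kl})\ge\rho$ for $k\ne l$.
- **(A3)** The limits $\phi_{kl}(s)=\lim-\frac1L\ln\sum_xP_k(x)^{1-s}P_l(x)^s$ exist for $s\in[0,1]$.

Define

$$
\Lambda_{kl}(x)=\frac1L\ln\frac{P_k(x)}{P_l(x)},\qquad
D_{kl}=\lim\frac{\mathrm{KL}(P_k\|P_l)}{L},\qquad
I=\min_{k\ne l}\max_{s\in[0,1]}\phi_{kl}(s).
$$

By Lemma 1 in the Appendix, the limits $D_{kl}$ exist and are positive for $k\ne l$. Let $D_{\min}$ and $D_{\max}$ be their extremes over $k\ne l$. For one-coin crowds they coincide, even if the accuracies $p_m$ and response rates $\mu_m$ vary across annotators.

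### 2.1 Prior works

Without constraints, Gao, Lu and Zhou [3] showed that the optimal error rate is $\varepsilon^{I+o(1)}$ in the present normalization. Constraints are therefore of interest when $I<1$. The analysis in [1] bounds the errors for a given constraint set from above, and does not address the necessary budget.

For same-cluster queries without side information, one batch must contain $\Omega(N^2)$ pairs in the worst case when $K\ge3$ [4, 5]. The closest lower bound is due to Mazumdar and Pal [6], who showed that $N-\Theta(N/\log N)$ queries are optimal for exact recovery of biased i.i.d. binary labels. The binary part of Thm. 4 uses their argument on connected components. Comparison with a set of representatives is also standard [4, 6]. Entropy and covering arguments cannot give (1): the labels have entropy $o(N)$ given the responses, and $N/2$ constraints already touch every datum.

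Gadde et al. [7] query the labels of low-margin vertices in a block model, and obtain sublinear upper and lower bounds with different exponents. Basu et al. [8] study targeted neighborhood queries in that model. Our Thm. 1 adapts the classical testing and erasure trade-offs of Hoeffding [9] and Forney [10].

The graphs of Sec. 4 are related to comparison-based fault diagnosis [11], where sound units share one output and the aim is to locate the faulty units. Here there are $K$ legitimate values, and the true value at each faulty vertex must also be found. Locating one fault with three-vertex paths is familiar from separating systems [12]. To our knowledge, the multiclass results in Thm. 4 are new.

## 3 Constraint selection for strong crowds

When all divergences exceed one, it suffices to check the data with unusually small margins. Alg. 1 does so without knowing the confusion matrices.

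> **Algorithm 1.** *Input:* responses and thresholds $\tau_{kl}>0$.
>
> 1. Compute majority votes. Let the representative $r_k$ be the first datum with vote $k$. Give it label $k$ and set it aside.
> 2. Estimate the confusion matrices by empirical frequencies, treating the votes as labels. Let $\hat\Lambda_{kl}$ be the resulting estimate of $\Lambda_{kl}$.
> 3. Call datum $n$ *reliable*, with *tentative label* $z_n=k$, if its responses satisfy $\hat\Lambda_{kl}\ge\tau_{kl}$ for all $l\ne k$.
> 4. Compare each unreliable datum with $r_1,\dots,r_{K-1}$. Output the matching class, or $K$ if there is none.
> 5. Output $z_n$ for each reliable datum.

### 3.1 Performance analysis

**Theorem 1.** *Suppose that $I<1<D_{\min}$, and let*

$$
\beta=\max_{k\ne l}\ \min_{0\le s<1}\frac{1-\phi_{kl}(s)}{1-s}.
$$

*Then $0<\beta<1$. For every $\delta>0$, the budget $N\varepsilon^{1-\beta-\delta}$ is sufficient, using Alg. 1, and the budget $N\varepsilon^{1-\beta+\delta}$ is insufficient.*

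All theorems are proved in Appendix A. Thm. 1 shows that a vanishing number of constraints per datum relaxes the requirement on the crowd from $I>1$ to $D_{\min}>1$.

### 3.2 Limits of uncertainty sampling

The rule of [1] computes a confidence score $H_n\in[0,1]$ for each datum, namely the gap between its two largest estimated posterior probabilities. It selects a set $\mathcal U$ of uncertain data. Each $n\in\mathcal U$ then independently draws $K$ partners from the dataset, with probabilities proportional to their scores. We allow these draws to be with or without replacement.

Call the scores *nondegenerate* if, for some constant $\kappa>0$, w.h.p. every class has total score at least $\kappa N$. This holds for exact posteriors by Lemma 1, for vote histograms by (A2), and for any scores whose average tends to one in probability.

**Theorem 2.** *Let $K\ge3$ and $I<1$, and let the scores be nondegenerate functions of the responses. However $\mathcal U$ is chosen from the responses, and whatever estimator is used, the success probability of this rule tends to zero.*

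The reason is that a datum confused between two classes has a constant probability of meeting no partner from either. Thus, in the range of Thm. 1, the rule fails with $KN$ constraints while Alg. 1 succeeds with $o(N)$. Thm. 2 concerns exponents, so it is compatible with the finite-sample gains reported in [1].

## 4 Constraint selection for weak crowds

When $D_{\min}<1$, even data with typical margins contain too many errors. We check them in groups of constant size.

A *design* consists of a finite set $V$, tentative labels $z\in[K]^V$, a simple graph $E$ on $V$, and sets $A_v\subseteq[K]$ of *anchors*. Its constraints are its edges and anchors. Under a labeling $y\in[K]^V$, edge $uv$ has answer $\mathbb 1(y_u=y_v)$, and anchor $k\in A_v$ has answer $\mathbb 1(y_v=k)$. The *density* of the design is $(|E|+\sum_v|A_v|)/|V|$.

The *weight* of a labeling is $w(y)=\sum_vD_{z_vy_v}$, where $D_{kk}=0$. A design is *separating* if distinct labelings of weight less than one give different answers. Let $c^*(\xi)$ be the infimum of the densities of separating designs whose tentative class proportions are all within $\xi$ of $\boldsymbol\pi$. Put

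$$
c^*=\lim_{\xi\downarrow0}c^*(\xi),\qquad c_0=\sum_k\pi_k\,\big|\{l\ne k:D_{kl}<1\}\big|.
$$

> **Algorithm 2.** *Input:* responses, thresholds, and a separating design.
>
> 1. Run steps 1–3 of Alg. 1.
> 2. Pack the reliable data into as many disjoint copies of the design as possible, respecting tentative labels. Treat all remaining data as in step 4 of Alg. 1.
> 3. In the same batch, query the constraints of every copy, implementing anchor $k$ by a comparison with $r_k$.
> 4. In each copy, output the labeling of weight less than one that agrees with the answers, or $z$ if there is none.

For a fixed design this takes $O(NM)$ time. The design and thresholds used below depend on the model only through $\boldsymbol\pi$ and $(D_{kl})$.

### 4.1 Performance analysis

**Theorem 3.** *The budget $cN$ is insufficient for every constant $0\le c<c^*$. If no sum of the numbers $D_{kl}$, with repetitions allowed, equals one, then $cN$ is sufficient for every $c>c^*$, using Alg. 2. In all cases $c_0/2\le c^*\le c_0$, and the budget $(K-1)N$ is sufficient.*

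To evaluate $c^*$, we introduce two linear programs. For a nonnegative $K\times K$ matrix $(x_{kl})$, write $a_{kl}=\pi_k-x_{kl}$ and $f_k=\pi_k-\sum_lx_{kl}$. Minimizing over matrices with all $f_k\ge0$, let

$$
c_1(\boldsymbol\pi)=\min\ \sum_{k<l}\max\Big\{a_{kl},\,a_{lk},\,\frac{a_{kl}+a_{lk}+x_{kk}+x_{ll}}3\Big\}+\sum_k\max\Big\{\frac{a_{kk}}2,\,\frac{2a_{kk}-f_k}3\Big\}.\tag{2}
$$

Minimizing over vectors with $0\le f_k\le\pi_k$ and $f_k+f_l\ge2\min\{\pi_k,\pi_l\}$ for $k\neq l$, let

$$
c_2(\boldsymbol\pi)=\sum_{k<l}\max\{\pi_k,\pi_l\}+\frac12\min\sum_kf_k.\tag{3}
$$

**Theorem 4.** *If $K\ge3$ and $D_{\max}<1/3$, then $c^*=K-1$. If $tD_{\max}<1<(t+1)D_{\min}$ for an integer $t\ge1$, then*

$$
c^*=\begin{cases}
2t/(2t+1),&K=2,\\
c_1(\boldsymbol\pi),&K\ge3,\ t=1,\\
c_2(\boldsymbol\pi),&K\ge3,\ t=2,\\
K-1,&K\ge3,\ t\ge3.
\end{cases}
$$

*For $K\ge3$,*

$$
c_1(\boldsymbol\pi)\ge\frac{(K-1)(3K-4)}{3(2K-3)},\qquad \frac K2\le c_2(\boldsymbol\pi)<K-1,\tag{4}
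$$

*and both lower bounds are attained by uniform priors.*

Thms. 3 and 4 cover every one-coin crowd for which $1/D$ is not an integer, and they give (1). For every prior, a binary problem has infinitely many steps, whereas a multiclass problem reaches its maximal cost at $D=1/3$.

### 4.2 Optimal designs

For uniform priors and $K\ge3$, the optima are attained by small designs without anchors. Both satisfy the conditions verified in Appendix A.5.

*One error ($t=1$).* For each ordered pair $k\ne j$, take a three-vertex path with tentative label $k$, and say that it omits $j$. For each $l$, take $3(K-2)$ further vertices with tentative label $l$. For each $k\ne l$, match these perfectly to the $3(K-2)$ path vertices of class $k$ that do not omit $l$. The design has $3K(2K-3)$ vertices and $K(K-1)(3K-4)$ edges.

*Two errors ($t=2$).* Take the vertices $(k,a,b)\in[K]\times\{0,1\}^2$, with tentative label $k$. Join $(k,a,0)$ to $(k,a,1)$, and join $(k,a,b)$ to $(l,b,a)$ for all $l\ne k$. The design has $4K$ vertices and $2K^2$ edges.

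**Remark 1.** Under the hypotheses of Thm. 4, a batch of $(1-\delta)N$ *label* constraints is insufficient for every $\delta>0$. Indeed, by (7) below, the typical data left unlabeled serve as singleton blocks in Lemma 3. Hence $c^*$ is the exchange rate between the two kinds of side information. It is below one for $K=2$ and at least $10/9$ for $K\ge3$. A similar contrast was observed with random constraints in [1].

## 5 Numerical examples

Table 1 evaluates the asymptotic thresholds for uniform priors and one-coin annotators who always respond and have accuracy $p=0.6$. With $\bar p=(1-p)/(K-1)$, each annotator contributes $(p-\bar p)\ln(p/\bar p)$ to the divergence and $-\ln(1-(\sqrt p-\sqrt{\bar p})^2)$ to the Chernoff information.

**Table 1.** Threshold value of $M/\ln(1/\varepsilon)$.

| Constraints per datum | $K=3$ | $K=5$ |
|---|---|---|
| None, or the rule of [1] at any budget | 8.82 | 4.24 |
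| $o(1)$, optimally selected | 2.28 | 1.12 |
| Just above $10/9$ for $K=3$, or $44/21$ for $K=5$ | 1.14 | 0.56 |
| Any constant strictly between $K/2$ and $K-1$ | 0.76 | 0.37 |
| $K-1$ | 0 | 0 |

## 6 Conclusions

For one-coin crowds, the optimal size of one batch of noiseless constraints is a step function of the crowd's divergence. With three or more classes, comparisons among ordinary data save queries only while at most two errors must be corrected together. We have not treated the transition points or noisy constraints. For general confusion matrices outside the range of Thm. 4, we have evaluated $c^*$ only within a factor of two.

## Appendix A. Technical proofs

### A.1 Supporting lemmata

Lemma 1 collects standard exponential tilting estimates. Lemma 2 justifies the first two steps of Alg. 1. Lemma 3 is a two-point argument, in the style of Le Cam and Assouad, used in every converse.

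**Lemma 1.** *Fix $k\ne l$ and drop these subscripts. The function $\phi$ is concave and continuously differentiable, with $\phi(0)=\phi(1)=0$ and $\phi'(0)=D>0$. Under $P_k$, $\Lambda\to D$ in probability. For fixed $s\in[0,1]$, $u\in\mathbb R$, $\zeta>0$ and large $N$,*

$$
P_k(\Lambda\le u)\le\varepsilon^{\phi(s)-su+o(1)},\qquad P_l(\Lambda\ge u)\le\varepsilon^{\phi(s)+(1-s)u+o(1)},\tag{5}
$$

$$
P_k\big(|\Lambda-\phi'(s)|\le\zeta\big)\ge\varepsilon^{\phi(s)-s\phi'(s)+2\zeta}.\tag{6}
$$

*Proof.* Let $\phi_N$ be the expression under the limit in (A3), and let $Q_s\propto P_k^{1-s}P_l^s$. Under $Q_s$, $L\Lambda$ is a sum of $M$ independent terms bounded in absolute value by $\ln(1/\rho)$. Hence $\phi_N'(s)=\mathbb E_{Q_s}\Lambda$ and $\phi_N''(s)=-L\operatorname{Var}_{Q_s}\Lambda$ are uniformly bounded. By Arzelà–Ascoli, $\phi$ is continuously differentiable and $\phi_N'\to\phi'$. Concavity and the endpoint values pass to the limit.

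By Chebyshev's inequality, $\Lambda\to\phi'(s)$ in probability under $Q_s$. The identity $P_k(x)=Q_s(x)\varepsilon^{\phi_N(s)-s\Lambda(x)}$ now gives (6). Markov's inequality for $e^{-sL\Lambda}$ and $e^{(1-s)L\Lambda}$ gives (5).

Finally, consider the statistic $\mathbb 1(x_m=k)-\mathbb 1(x_m=l)$. By (A2), its mean averaged over $m$ is at least $\rho$ under $P_k$ and at most $-\rho$ under $P_l$. The average total variation distance between the marginals is thus at least $\rho$. Pinsker's and Jensen's inequalities give $\mathrm{KL}(P_k\|P_l)\ge2\rho^2M\ge2\rho^3L$. ∎

**Lemma 2.** *In Alg. 1, w.h.p. every $r_k$ exists and has label $k$. Moreover, $\max_{k,l,x}|\hat\Lambda_{kl}(x)-\Lambda_{kl}(x)|\to0$ in probability.*

*Proof.* By (A2) and Hoeffding's inequality, a majority vote is wrong with probability $o(1)$. Since the data are i.i.d., the first claim follows.

Consider the fraction of data that have label $k$ and receive response $j$ from annotator $m$. By Hoeffding's inequality and $M=O(\ln N)$, it differs from $\pi_k\mu_m\gamma^{(m)}_{kj}$ by $o(1)$ in probability, uniformly in $k,j,m$. Replacing labels by votes changes each fraction by at most the fraction of wrong votes. By (A1), $\max|\ln\hat\gamma^{(m)}_{kj}-\ln\gamma^{(m)}_{kj}|\to0$ in probability. The second claim follows because $M/L\le1/\rho$ and the response rates cancel in $\Lambda_{kl}$. ∎

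For a given scheme, let $\mathcal F$ consist of the responses, the scheme's randomness, and values $g_n(y_n)$, where the maps $g_n$ are determined by the first two. The labels are independent given $\mathcal F$.

A *$\theta$-block* is a set of data together with two distinct labelings of it, each of conditional probability at least $\theta$. We require that exchanging the two labelings changes no answer, for all labels outside the set that are compatible with $\mathcal F$.

**Lemma 3.** *Suppose that w.h.p. $\mathcal F$ determines $J$ disjoint $\theta$-blocks, where $J\theta/(\varepsilon N)\to\infty$. Then the success probability of the scheme tends to zero.*

*Proof.* Given $\mathcal F$, generate the blocks independently as follows. With probability $2\theta$, declare the block active and choose one of its two labelings by a fair coin. Otherwise, sample from the remaining probability mass.

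The answers, and hence the estimates, do not depend on the coins. Given everything except the coins, each active block independently contains an error with probability at least $1/2$. The number of errors therefore dominates a binomial variable with parameters $J$ and $\theta$. Since $\varepsilon N\ge1$, Chebyshev's inequality completes the proof. ∎

One choice of $\mathcal F$ will be used twice. Let $\mathcal F_{kl}$ reveal all labels, except that it does not distinguish $k$ from $l$. Let $\mathcal B(u)$ be the set of data with label in $\{k,l\}$ and $|\Lambda_{kl}|\le u$. By Bayes' rule, a member of $\mathcal B(u)$ that is compared with no other datum of class $k$ or $l$ is a singleton block with $\theta=\pi_{\min}\varepsilon^u$.

### A.2 Proof of Theorem 1

For each pair $k\ne l$, the ratio defining $\beta$ equals one at $s=0$, has derivative $1-D_{kl}<0$ there, and tends to infinity as $s\to1$. It therefore has a minimizer $s_{kl}\in(0,1)$, and $\beta<1$. The pair attaining $I$ gives $\beta\ge1-I>0$.

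*Sufficiency.* Take $\tau_{kl}=\beta+\delta/2$. By Lemma 2, w.h.p. the representatives are correct and $|\hat\Lambda-\Lambda|\le\delta/4$. On this event, a datum of class $k$ is unreliable only if $\Lambda_{kl}\le\beta+3\delta/4$ for some $l\ne k$. A datum of class $l$ gets tentative label $k\neq l$ only if $\Lambda_{kl}\ge\beta+\delta/4$.

Apply (5) with $s=s_{kl}$, using $\phi_{kl}(s)\ge1-(1-s)\beta$. These two conditions have probabilities at most

$$
\varepsilon^{1-\beta-3\delta/4+o(1)}\qquad\text{and}\qquad\varepsilon^{1+(1-s)\delta/4+o(1)},
$$

respectively. By Markov's inequality, w.h.p. the algorithm stays within budget and makes fewer than $\varepsilon N$ errors. Here and below, a scheme that would exceed its budget asks nothing.

*Insufficiency.* We may assume $\delta<\beta$. Take the pair attaining $\beta$. Stationarity at $s_{kl}$ gives $\phi'(s_{kl})=\beta$, so concavity gives $\phi(s)\le1-(1-s)\beta$ for all $s$. Since $\phi'(1)\le0$, some $s<1$ has $\phi'(s)=\beta-\delta$. With $\zeta=(1-s)\delta/4$,

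$$
\phi(s)-s\phi'(s)+2\zeta\le1-\beta+\delta-2\zeta .
$$

By (6) and binomial concentration, w.h.p. $|\mathcal B(\beta-\delta+\zeta)|=\Omega(N\varepsilon^{1-\beta+\delta-2\zeta})$. The constraints touch at most $2N\varepsilon^{1-\beta+\delta}$ data, a vanishing fraction of this set. The untouched members are blocks with $J\theta=\Omega(N\varepsilon^{1-\zeta})$, and Lemma 3 applies. ∎

### A.3 Proof of Theorem 2

Take the pair $k,l$ attaining $I$, and put $\zeta=(1-I)/4$. The maximizer of $\phi_{kl}$ is interior, so the derivative vanishes there. By (6), w.h.p. $\mathcal B=\mathcal B(\zeta)$ has size $\Omega(N\varepsilon^{I+2\zeta})$, which tends to infinity.

Condition on the responses, the labels and $\mathcal U$, and suppose that this size bound and the score condition hold. Each draw hits any given datum with probability $O(1/N)$. Since $K\ge3$, each draw falls outside classes $k,l$ with probability at least $\kappa/2$, given the earlier draws.

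Let $Z$ count the members of $\mathcal B$ that no other datum draws and whose own partners, if any, all lie outside classes $k,l$. Then

$$
\mathbb EZ\ge|\mathcal B|\,(\kappa/2)^K\big(1-O(1/N)\big)^N=\Omega(|\mathcal B|).
$$

Resampling the partners of one $n\in\mathcal U$ changes $Z$ by at most $2K+1$. If $n\notin\mathcal B$, it changes $Z$ only when an old or new partner lies in $\mathcal B$, which has probability $O(|\mathcal B|/N)$. The Efron–Stein inequality bounds $\operatorname{Var}Z$ by half the sum of the expected squared changes, which is $O(|\mathcal B|)$.

Hence $Z=\Omega(|\mathcal B|)$ w.h.p. The data counted by $Z$ are blocks for $\mathcal F_{kl}$, with $J\theta=\Omega(N\varepsilon^{I+3\zeta})=\Omega(N\varepsilon^{1-\zeta})$. Lemma 3 applies. ∎

### A.4 Proof of Theorem 3

Let $q_n$ be the exact posterior of $y_n$ given the responses.

*Insufficiency.* Only finitely many sums of the $D_{kl}$ are less than one. Let $w_0\ge0$ be the largest, and fix $\zeta\in(0,1)$ with $(1+\zeta)w_0<1$. Call datum $n$ *typical*, with $z_n=k$, if $|\Lambda_{kl}-D_{kl}|\le\zeta D_{kl}$ for all $l\ne k$. At most one $k$ qualifies. For a typical datum and every $l$, Bayes' rule gives

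$$
q_n(l)\ge\pi_{\min}\,\varepsilon^{(1+\zeta)D_{z_nl}}.\tag{7}
$$

By Lemma 1, w.h.p. there are $(\pi_k+o(1))N$ typical data with $z_n=k$.

Write $c=c^*-3\delta$, and choose $\xi$ with $c^*(\xi)\ge c^*-\delta$. Let $V$ consist of the typical data that lie in at most $\Delta$ constraints. At most $2cN/\Delta$ data exceed this degree. So, for a large constant $\Delta$, w.h.p. the class proportions in $V$ are within $\xi$ of $\boldsymbol\pi$ and

$$
(c^*-\delta)|V|\ge(c+\delta)N .
$$

Let $\mathcal F$ reveal the labels outside $V$. A constraint from $v\in V$ to a revealed datum acts as an anchor. We obtain a design on $V$ with at most $cN$ constraints.

A *conflict at $v$* is a pair of labelings of weight less than one that differ at $v$ and give the same answers. Let $W$ be the set of vertices that have a conflict. Adding the anchors $1,\dots,K-1$ at every vertex of $W$ makes the design separating. Therefore $cN+(K-1)|W|\ge(c^*-\delta)|V|$, and

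$$
|W|\ge\delta N/(K-1).
$$

For $v\in W$, take a conflict at $v$, and let $S$ be the set on which at least one of its labelings differs from $z$. Then $v\in S$ and $|S|\le d:=\lceil2/D_{\min}\rceil$. Reset both labelings to $z$ outside the component of $v$ in the graph induced on $S$. The weights do not increase. Constraints meeting this component keep their answers, and elsewhere the two labelings now agree. So we may assume that $S$ is connected.

Let $B_v$ consist of $S$ and its neighbors in $V$. It has at most $d(\Delta+1)$ vertices, all within distance $d$ of $v$. Every constraint meeting $S$ stays in $B_v$ or ends at a revealed datum. By (7), $B_v$ is a block with $\theta=\Omega(\varepsilon^{(1+\zeta)w_0})$.

Since degrees are bounded, we can greedily choose $\Omega(N)$ vertices of $W$ at pairwise distances greater than $2d$ in the design. Their blocks are disjoint, and Lemma 3 applies.

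*Sufficiency.* Choose a separating design with proportions within $\xi$ of $\boldsymbol\pi$ and density at most $c^*+\xi$. None of its finitely many labelings has weight one. Hence, for some $\eta>0$, every weight is less than one or at least $1+\eta$. Choose $\zeta>0$ with $(1-2\zeta)(1+\eta)>1$, and set $\tau_{kl}=(1-\zeta)D_{kl}$.

By Lemmata 1 and 2, w.h.p. the representatives are correct and $(\pi_k+o(1))N$ reliable data have tentative label $k$. The copies then leave at most $(\xi/\pi_{\min}+o(1))N$ data uncovered. For small $\xi$, the total number of constraints is below $cN$.

The event $\max|\hat\Lambda-\Lambda|\le\zeta D_{\min}$ holds w.h.p. Both this event and the packing are determined by the responses. On this event, every reliable datum satisfies

$$
q_n(l)\le\varepsilon^{(1-2\zeta)D_{z_nl}}/\pi_{\min}.
$$

So the true labeling of a copy has weight at least one with conditional probability $O(\varepsilon^{(1-2\zeta)(1+\eta)})=o(\varepsilon)$. By Markov's inequality, w.h.p. such copies contain fewer than $\varepsilon N$ data. When the representatives are correct, all other data are labeled correctly.

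*The remaining claims.* Anchoring each $v$ to all $l\ne z_v$ with $D_{z_vl}<1$ gives a separating design, so $c^*\le c_0$.

For the lower bound, define the *slot* $(v,l)$ as the set of edges from $v$ to vertices with tentative label $l$, together with the anchor $l$ if $l\in A_v$. In a separating design, at most one of the slots $(v,l)$ with $D_{z_vl}<1$, including $l=z_v$, is empty. Otherwise two such labels for $v$ would give the same answers when all other vertices keep their tentative labels. Each constraint lies in at most two slots, so $c^*\ge c_0/2$.

Finally, by Lemma 2, comparing all data with $r_1,\dots,r_{K-1}$ succeeds w.h.p. ∎

### A.5 Proof of Theorem 4

Under a labeling $y$, call a vertex *wrong* if $y_v\ne z_v$. Call a constraint *violated* if its answer differs from its answer under $z$. A design *corrects $t$ errors* if distinct labelings with at most $t$ wrong vertices give different answers. If $tD_{\max}<1$, every separating design corrects $t$ errors. If also $(t+1)D_{\min}>1$, the two properties are equivalent.

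Below, "class" means tentative class. The *charge* of a slot is one for its anchor, if any, plus one half for each edge. The total charge equals the number of constraints.

**Lemma 4.** *For $K=2$, every design correcting $t$ errors has density at least $2t/(2t+1)$. Equality is attained for all rational class proportions.*

*Proof.* A connected component with $b$ vertices has at least $b-1$ constraints, and at least $b$ if it has an anchor. If it has no anchor, exchanging the two labels throughout it preserves the answers. Making one part of the component wrong is then indistinguishable from making the complementary part wrong, so $b\ge2t+1$. This proves the bound.

Conversely, the answers on a path determine its labeling up to this exchange. Disjoint paths with $2t+1$ vertices and arbitrary tentative labels therefore correct $t$ errors. ∎

**Lemma 5.** *Let $K\ge3$, and let a design correct $t$ errors. Any two unanchored slots of a vertex contain at least $t$ edges in total. If $t\ge3$, the density is at least $K-1$.*

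*Proof.* Suppose that $(v,k)$ and $(v,l)$ are unanchored and contain at most $t-1$ edges. Give the other endpoints of these edges a label outside $\{k,l\}$. Give $v$ either label $k$ or label $l$, and leave all other vertices unchanged. Both labelings have at most $t$ wrong vertices. In both, every constraint at $v$ has answer zero, so they give the same answers. This is a contradiction.

If $t\ge3$, at most one unanchored slot of $v$ has fewer than two edges. Hence at least $K-1$ slots of $v$ have charge at least one. ∎

For the remaining cases, let $K\ge3$. By Lemma 5, each vertex has at most one empty slot. Call a vertex *full* if it has none. Among the $n_k$ vertices of class $k$, let $x_{kl}$ have slot $l$ empty, and let $f_k$ be full. Put $a_{kl}=n_k-x_{kl}$.

For $k\le l$, the *$kl$-slots* are the slots $(v,l)$ with $z_v=k$ and the slots $(v,k)$ with $z_v=l$. Let $e_{kl}$ be the number of constraints in these slots. The design has $\sum_{k\le l}e_{kl}$ constraints.

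**Lemma 6.** *A design with class proportions $\mathbf p$ that corrects one error has density at least $c_1(\mathbf p)$. Equality is attained for every rational $\mathbf p$.*

*Proof.* Relabeling only $v$, to $l\ne z_v$, violates exactly the constraints in $(v,z_v)\cup(v,l)$. If $v$ has at most one empty slot, these $K-1$ sets are nonempty and distinct. The sets belonging to different vertices $u,v$ can coincide only when both equal $\{uv\}$.

Call a nonempty slot $(v,k)$ *fragile* if $v$ has an empty slot $(v,l)$ with $z_v\in\{k,l\}$. The violated sets of size one are exactly the fragile slots of size one. Hence a design corrects one error if and only if

- every vertex has at most one empty slot, and
- no edge is the only member of each of two fragile slots.

*Lower bound.* Fix $k\le l$. Form a graph whose nodes are the nonempty $kl$-slots, with each design edge joining its two slots. Suppose it has $\nu$ nodes, of which $\nu'$ are not fragile, and $h$ components without anchors. Counting spanning trees and anchors gives $e_{kl}\ge\nu-h$.

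A component without anchors has at least two nodes. If it has exactly two, one is not fragile. Thus $3h\le\nu+\nu'$.

For $k<l$, the graph is bipartite with sides of sizes $a_{kl}$ and $a_{lk}$, and $\nu'=\nu-x_{kk}-x_{ll}$. For $k=l$, we have $\nu=a_{kk}$ and $\nu'=f_k$. Therefore

$$
h\le\min\Big\{a_{kl},a_{lk},\frac{\nu+\nu'}3\Big\}\quad(k<l),\qquad h\le\min\Big\{\frac\nu2,\frac{\nu+\nu'}3\Big\}\quad(k=l).\tag{8}
$$

Substituting into $e_{kl}\ge\nu-h$ and dividing by $|V|$ gives the terms of (2).

*Construction.* Scale $\mathbf p$ and a rational minimizer of (2) so that all counts are multiples of six, and assign empty slots accordingly. For each $k\le l$, let $h$ equal the bound in (8).

Form $h$ disjoint edges between nodes, with $\min\{h,\nu'\}$ of them containing a node that is not fragile. For $k=l$, place such nodes in different pairs first. For $k<l$, list $h$ nodes from each side with such nodes first, and match the two lists in opposite orders.

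If $\nu'<h$, extend each of the other $h-\nu'$ edges to a three-node path using an unused node. There are enough nodes because $3h-\nu'\le\nu$. Anchor all remaining nodes. This uses $\nu-h$ constraints and meets the criterion above. ∎

**Lemma 7.** *A design with class proportions $\mathbf p$ that corrects two errors has density at least $c_2(\mathbf p)$. Equality is attained for every rational $\mathbf p$ with positive entries.*

*Proof. Lower bound.* Each slot of a full vertex has charge at least $1/2$. By Lemma 5, each nonempty slot of any other vertex has charge at least one. Hence

$$
e_{kk}\ge\frac{f_k}2+\sum_{l\ne k}x_{kl},\qquad e_{kl}\ge\max\Big\{a_{kl},\,a_{lk},\,a_{kl}+a_{lk}-\frac{f_k+f_l}2\Big\}\quad(k<l).
$$

The bounds $a_{kl}$ and $a_{lk}$ hold because the slots on either side are disjoint. Sum these inequalities, moving $x_{kl}+x_{lk}$ into the term for the pair $k<l$. The number of constraints is at least

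$$
\frac12\sum_kf_k+\sum_{k<l}\max\Big\{n_k,\,n_l,\,n_k+n_l-\frac{f_k+f_l}2\Big\}.\tag{9}
$$

If $f_k+f_l<2\min\{n_k,n_l\}$, increase $f_k$ and $f_l$ until equality holds, keeping $f_k\le n_k$ and $f_l\le n_l$. The term for this pair falls by as much as the first sum rises, and no other term rises. After doing this for every pair, (9) divided by $|V|$ is the objective of (3) at a feasible point.

*Construction.* Scale $\mathbf p$ and a rational minimizer of (3) to even integers $n_k,f_k$. Pair up $f_k$ vertices of class $k$ by edges, called *rungs*. These will be the full vertices. Call the others *lone*.

For each pair of classes, named so that $n_k\ge n_l$, join each full vertex of class $l$ to one full vertex of class $k$, and each lone vertex of class $l$ to two. Use distinct vertices of class $k$ throughout, which is possible because $f_l+2(n_l-f_l)\le f_k$. Give anchor $l$ to every remaining vertex of class $k$. The pair uses exactly $n_k$ constraints, so the density is $c_2(\mathbf p)$.

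A *cell* is a rung or a lone vertex. Number the edges between classes $1,\dots,b$, and take $b$ copies of the design indexed by $\mathbb Z_b$. Reroute edge $i$ so that it joins copy $j$ of its endpoint with the smaller class index to copy $j+i$ of its other endpoint. The density is unchanged, and the design has these properties:

- Each slot of a full vertex holds one constraint, and the slot of its own class holds its rung.
- The own-class slot of a lone vertex is empty. Each other slot holds either one anchor or two edges to full vertices.
- Any two cells are joined by at most one edge.

*Decoding.* We show that these properties determine any labeling with at most two wrong vertices. The *witnesses* of a wrong vertex $v$ are the constraints in slot $(v,y_v)$. A witness is violated unless it has a second wrong endpoint. Conversely, a violated constraint that is not a rung, and whose only wrong endpoint is $v$, is a witness of $v$ and reveals $y_v$. A rung containing a wrong vertex is violated unless both its vertices have the same wrong label.

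Suppose first that one wrong vertex is known to lie in a rung $R$ and the other in a different cell $R'$. If a violated constraint other than $R$ meets $R$ and avoids $R'$, it is the witness of the wrong vertex in $R$. If there is no such constraint, that witness must be the unique edge between $R$ and $R'$. Either way, the wrong vertex in $R$ and its label are determined. Call this step $(\ast)$. There are three cases.

*Two violated rungs.* Each contains exactly one wrong vertex. Apply $(\ast)$ to both.

*One violated rung $R$.* It contains a wrong vertex, and any wrong vertex outside $R$ is lone. A wrong lone vertex has a witness avoiding $R$, and this witness is violated. So if no violated constraint avoids $R$, all wrong vertices lie in $R$ and are read off from their witnesses. Otherwise, take a violated constraint avoiding $R$. Its unique lone endpoint $u$ is wrong, and it reveals $y_u$. Apply $(\ast)$ with $R'=\{u\}$.

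*No violated rung.* Either all wrong vertices are lone, or the wrong vertices form a rung. In the first situation, the violated set is a union of entire slots of lone vertices, and these slots identify the wrong vertices and their labels. In the second, it consists of two vertex-disjoint constraints, neither of which is an anchor of a lone vertex. It then contains no entire nonempty slot of a lone vertex, so the two situations can be told apart. The wrong rung is the only cell meeting both violated constraints, and these reveal its labels. ∎

We can now finish the proof. The functions $c_1$ and $c_2$ are values of feasible, bounded linear programs whose right-hand sides are linear in $\mathbf p$. They are therefore continuous, and have rational minimizers at rational $\mathbf p$, as used above. Lemmata 4–7, together with $c^*\le K-1$, give all the stated values of $c^*$. It remains to prove (4).

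In (2), put $\sigma=\sum_kx_{kk}$, $\omega=\sum_{k\ne l}x_{kl}$ and $\lambda=1/(2K-3)$. Bound each three-term maximum below by the average with weights $\frac{1-\lambda}2,\frac{1-\lambda}2,\lambda$, and each two-term maximum by its second entry. The objective is at least

$$
\begin{aligned}
&(1-\lambda)\frac{K-1-\omega}2+\lambda\,\frac{K-1-\omega+(K-1)\sigma}3+\frac{1-\sigma+\omega}3\\
&\qquad=\frac{K-1}2+\frac{(K-1)\lambda}6+\frac{1-\lambda}6\,(1-\sigma-\omega).
\end{aligned}
$$

Since $\sigma+\omega\le1$, this is at least $\frac{(K-1)(3K-4)}{3(2K-3)}$. For uniform priors, equality holds at $x_{kk}=(K-2)\lambda/K$ and $x_{kl}=\lambda/K$ for $l\ne k$.

At any feasible point, the objective of (3) equals

$$
\sum_{k<l}\Big(\max\{\pi_k,\pi_l\}+\frac{f_k+f_l}{2(K-1)}\Big)\ge\sum_{k<l}\frac K{K-1}\cdot\frac{\pi_k+\pi_l}2=\frac K2,
$$

with equality for uniform priors and $f_k=1/K$. Finally, order the priors so that $\pi_1\ge\dots\ge\pi_K$. The feasible choice $f_k=\min\{\pi_k,\pi_2\}$ gives

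$$
c_2(\boldsymbol\pi)\le K-1-\sum_{j\ge3}\Big(j-\frac32\Big)\pi_j<K-1 .\qquad∎
$$
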